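\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Meas}{\mathfrak{M}}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Dir}{\mathsf{D}}
\newcommand{\cost}{c_{\mathrm d}}
\newcommand{\marg}{\mu_2^{\mathrm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wstar}{\rightharpoonup^*}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
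\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Bilevel Kantorovich Problem without Uniqueness]
{Quadratic Regularization of the Bilevel Kantorovich Problem:\\
Sharp Convergence Conditions without Uniqueness of the Transport Plan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the quadratic regularization of a bilevel problem whose lower level
is the Kantorovich problem. Hillbrecht, Manns, and Meyer proved its convergence
for strictly convex costs, an absolutely continuous fixed marginal, and
objectives that are weak-$*$ continuous in the transport plan. They left the
general case open. We construct recovery sequences for arbitrary costs in
$W^{1,p}$, arbitrary marginals, and domains of different dimensions, without
uniqueness of the optimal plan, and we show that our condition on the parameters
is necessary. For the original scheme, with regularization parameter $\gamma$,
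smoothing parameter $\delta$, and total dimension $d$, convergence for all such
data holds if and only if $\delta^{p-d}=O(\gamma)$ and
$\gamma=o(\delta^{dp/(p-1)})$. In the strictly convex setting, we weaken the known
condition $\gamma=o(\delta^d)$ to the optimal one, $\gamma=o(\delta^{d/2})$.
Finally, the continuity assumption on the objective can be dropped if the
regularized problems are formulated with a Lipschitz envelope of it.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\mu_1$ and $\mu_2$ be probability measures on compact sets
$\Omega_1\subset\R^{d_1}$ and $\Omega_2\subset\R^{d_2}$, and let $c$ be continuous
on $\Omega:=\Omega_1\times\Omega_2\subset\R^d$. The Kantorovich problem is
\begin{equation}\tag{KP}\label{KP}
 \min\Big\{\int_\Omega c\dd\pi:\ \pi\in\Pi(\mu_1,\mu_2)\Big\},
\end{equation}
where $\Pi(\mu_1,\mu_2)$ consists of the non-negative measures with marginals
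$\mu_1$ and $\mu_2$. If a cost $\cost$ and a second marginal $\marg$ are
prescribed and the first marginal is to be identified or controlled, one arrives
at the bilevel problem
\begin{equation}\tag{BK}\label{BK}
 \left\{\quad\begin{aligned}
 \min_{\pi,\mu_1}\quad&\JJ(\pi,\mu_1)\\
 \text{s.t.}\quad&\mu_1\in\Prob(K_1),\\
 &\pi\text{ solves \eqref{KP} for the data }(\cost,\mu_1,\marg).
 \end{aligned}\right.
\end{equation}
Here $\Prob(K_1)$ is the set of probability measures supported in a compact set
$K_1$ at positive distance from $\partial\Omega_1$.

Hillbrecht, Manns, and Meyer \cite{HM,HMM} approximate \eqref{BK} in three steps.
They mollify the marginals at a scale $\delta$. Following \cite{LMM}, they add
$\frac\gamma2\|\pi\|_{L^2}^2$ to the objective of \eqref{KP}. They also allow the
upper level to change the cost, at the price
\begin{equation}\label{penalty}
 \frac1{p\,\eps^p}\|c-\cost\|_{W^{1,p}(\Omega)}^p,\qquad p>d.
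\end{equation}
Their weight is $\eps=\gamma^{1/p}$, and we call this choice the \emph{original
scheme}. Their main result \cite[Theorem~3.5]{HMM} states that the regularized
solutions for null sequences $\gamma_n,\delta_n$ accumulate only at solutions of
\eqref{BK}, provided that
\begin{enumerate}[label=\textup{(A\arabic*)}]
 \item\label{A1} $\Omega_1=\Omega_2$;
 \item\label{A2} $\marg$ is absolutely continuous;
 \item\label{A3} $\cost(x,y)=h(x-y)$ with $h$ even and strictly convex;
 \item\label{A4} $\JJ(\cdot,\mu_1)$ is weak-$*$ upper semicontinuous for every
 $\mu_1$;
 \item\label{A5} $\gamma_n/\delta_n^d\to0$.
\end{enumerate}
The first three assumptions make the optimal plan unique, and the proof never
changes the cost. The existence of recovery sequences in general is left open
after \cite[Corollary~3.4]{HMM}; see also the thesis \cite{Hthesis}.

The closest later result that we know is due to Hillbrecht
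\cite[Corollary~2.12]{H3}. If $\Omega_1$ and $\Omega_2$ are finite, then any optimal
plan $\pi^*$ solves the regularized problem with the cost $\cost-\gamma\pi^*$. For
a singular measure $\pi^*$, this expression is no longer a function. The
single-level problem with mollified marginals is treated in \cite{CLMW,LM}, and
rates for fixed marginals are obtained, for instance, in \cite{EN,CGN,GN}. These
results do not provide what \eqref{BK} requires when the plan is not unique,
namely the approximation of the particular optimal plan preferred by the upper
level. This leaves three questions:
\begin{itemize}
 \item Can \ref{A1}--\ref{A3} be removed?
 \item Which relation between the parameters is really needed?
 \item What can be done without \ref{A4}?
\end{itemize}

Theorem~\ref{thm:main} removes \ref{A1}--\ref{A3} under an explicit condition on
$(\gamma_n,\delta_n,\eps_n)$. By Theorem~\ref{thm:nec}, this condition is
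necessary, even if one fixes a marginal $\marg$ from a large class. For the
original scheme, convergence for all costs, all marginals, and all objectives
with \ref{A4} turns out to be \emph{equivalent} to
\begin{equation}\label{window}
 \delta_n^{\,p-d}=O(\gamma_n)\qquad\text{and}\qquad
 \gamma_n=o\big(\delta_n^{\,dp/(p-1)}\big).
\end{equation}
Such parameters exist exactly if $p>d+\frac12+(d^2+\frac14)^{1/2}$. With a
different weight in \eqref{penalty}, every $p>d$ and all sequences with \ref{A5}
can be used. Under \ref{A1}--\ref{A4}, the exact replacement of \ref{A5} is
$\gamma_n/\delta_n^{d/2}\to0$. Assumption \ref{A4} cannot simply be omitted, but
after a Lipschitz regularization of $\JJ$ none of \ref{A1}--\ref{A4} is needed
(Theorem~\ref{thm:lsc}).

Our recovery sequence combines two known ideas. The first is that nearly optimal
lower-level solutions are more stable than exact ones, see \cite{Roy} and its
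references. The second is the principle of Br{\o}ndsted and Rockafellar
\cite{BR}, by which a near-minimizer of a convex function is close to an exact
minimizer of a linear perturbation. What we add is an estimate of the optimality
gap that has the right order, and the proof that no other construction works for
a larger set of parameters.

Section~\ref{sec:prelim} recalls the results that we use. We prove feasibility of
accumulation points in Section~\ref{sec:feas} and their optimality in
Section~\ref{sec:rev}. Section~\ref{sec:nec} contains the converse statements.
Section~\ref{sec:lsc} deals with general objectives and closes with two examples.

\subsection{Notation and Standing Assumptions}

We write $B(a,s)$ for an open ball, $\Dir_a$ for the Dirac measure at $a$, $|A|$
for the Lebesgue measure of $A$, and $\|\cdot\|_\infty$ for the supremum norm.
Integrals without a specified measure are Lebesgue integrals, and densities are
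identified with measures. The letter $C$ denotes positive constants independent
of $n$. The following assumptions are those of \cite{HMM}.

\subsubsection*{Domains}
The compact sets $\Omega_i\subset\R^{d_i}$ have non-empty interior, and
$d=d_1+d_2\ge2$. Their product $\Omega$ is the closure of its interior and has a
Lipschitz boundary. For a fixed $\rho>0$, the sets
$K_i:=\{z\in\Omega_i:\dist(z,\partial\Omega_i)\ge\rho\}$ are non-empty.

\subsubsection*{Marginals}
The space $\Meas(X)=C(X)^*$ carries the total variation norm. The fixed marginal
satisfies $\marg\in\Prob(K_2)$.

\subsubsection*{Cost Function}
We fix $p\in(d,\infty)$ and assume $\cost\in W^{1,p}(\Omega)$. The embedding
$W^{1,p}(\Omega)\hookrightarrow C(\Omega)$ is compact and dense. Therefore the norm
\[
 \|\sigma\|_*:=\sup\{\dual{\sigma}{v}:\|v\|_{W^{1,p}(\Omega)}\le1\}
\]
metrizes weak-$*$ convergence on bounded subsets of $\Meas(\Omega)$.

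\subsubsection*{Bilevel Objective}
An \emph{objective} is a weak-$*$ lower semicontinuous functional
$\JJ\colon\Meas(\Omega)\times\Meas(\Omega_1)\to\R$ that is bounded on bounded sets.
Semicontinuity always refers to sequences.

\section{Preliminaries and Known Results}\label{sec:prelim}

Problem \eqref{BK} has a solution \cite[Proposition~2.2]{HMM}, and we denote its
optimal value by $V$. By \cite[Theorem~5.10]{Vil}, a plan $\pi\in\Pi(\mu_1,\mu_2)$
solves \eqref{KP} if its support is cyclically monotone. This means that
\begin{equation}\label{cyc}
 \Delta_c(z_1,\dots,z_m):=\sum_{j=1}^m\big(c(x_j,y_j)-c(x_{j+1},y_j)\big)\le0
\end{equation}
for all $m\ge2$ and $z_j=(x_j,y_j)\in\supp\pi$, where $x_{m+1}:=x_1$. We also use
the gluing lemma \cite[Chapter~1]{Vil}: two couplings with a common marginal can
be realized as the laws of $(Z,Z')$ and $(Z',Z'')$ on one probability space.

\subsection{Quadratic Regularization}

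Throughout, $\gamma_n$, $\delta_n$, $\eps_n$ are positive null sequences with
$\delta_n\le\rho$. No relation between them is assumed unless stated. Let
$\varphi_i$ be the standard mollifier on $\R^{d_i}$. It is positive exactly on the
open unit ball and maximal at the origin. We put
\[
 \varphi_i^n:=\delta_n^{-d_i}\varphi_i(\cdot/\delta_n),\qquad
 \TT_i^n\mu:=\varphi_i^n*\mu+\frac{\delta_n}{|\Omega_i|},\qquad
 f_n:=\TT_2^n\marg .
\]
For $\mu\in\Prob(K_i)$, the function $\TT_i^n\mu$ has mass $1+\delta_n$ on $\Omega_i$.
If $\mu^n\wstar\mu$ in $\Prob(K_i)$, then $\TT_i^n\mu^n\wstar\mu$
\cite[Lemma~2.6]{HMM}. We fix $C_0$ such that
\begin{equation}\label{C0}
 \|\varphi_1^n\|_\infty+(1+\rho)/|\Omega_1|\le C_0\,\delta_n^{-d_1}
 \quad\text{for all }n.
\end{equation}
For $\mu_1\in\Prob(K_1)$, let $\CC_n(\mu_1):=\Pi(\TT_1^n\mu_1,f_n)\cap L^2(\Omega)$.
Both marginals are bounded away from zero, so the following result applies.

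\begin{lemma}[{\cite[Lemma~2.1 and Theorem~2.11]{LMM}}]\label{lem:dual}
For $c\in C(\Omega)$ and $\mu_1\in\Prob(K_1)$, the functional
$\pi\mapsto\dual{\pi}{c}+\frac{\gamma_n}2\|\pi\|_{L^2}^2$ has a unique minimizer
$\pi=:\Sol_n(c,\mu_1)$ on $\CC_n(\mu_1)$. There are $\alpha_i\in L^2(\Omega_i)$ with
\begin{equation}\label{dual}
 \gamma_n\pi(x,y)=\big(\alpha_1(x)+\alpha_2(y)-c(x,y)\big)_+ .
\end{equation}
\end{lemma}

We take finite Borel representatives of $\alpha_1,\alpha_2$ and use \eqref{dual}
to define $\pi$ at every point. The regularized bilevel problem is
\begin{equation}\tag{BK$_n$}\label{BKn}
 \left\{\quad\begin{aligned}
 \min_{\pi,\mu_1,c}\quad&\JJ(\pi,\mu_1)
   +\frac1{p\,\eps_n^p}\|c-\cost\|_{W^{1,p}(\Omega)}^p\\
 \text{s.t.}\quad&c\in W^{1,p}(\Omega),\quad\mu_1\in\Prob(K_1),\quad
 \pi=\Sol_n(c,\mu_1).
 \end{aligned}\right.
\end{equation}
For $\eps_n^p=\gamma_n$ it has a solution \cite[Proposition~2.7]{HMM}. Other weights
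reduce to this case upon multiplying $\JJ$ by $\eps_n^p/\gamma_n$. We denote the
optimal value by $V_n$ and solutions by $(\bar\pi_n,\bar\mu_1^n,\bar c_n)$.

\section{Convergence for Vanishing Regularization}

The sequence $(\bar\pi_n,\bar\mu_1^n)$ is bounded, so it has weak-$*$ accumulation
points. We say that \emph{the regularization converges} if $V_n\to V$ and, for
every choice of solutions, each of these points solves \eqref{BK}.

Our conditions involve the fixed marginal through
\begin{equation}\label{defN}
 w_n:=\gamma_n\delta_n^{-d_1}f_n,\qquad
 N_n:=\delta_n^{-d_1}\|f_n\|_{L^2(\Omega_2)}^2 .
\end{equation}
Observe that $\int_{\Omega_2}w_nf_n=\gamma_nN_n$. The Cauchy--Schwarz inequality and
the bound $f_n\le C\delta_n^{-d_2}$ give
\begin{equation}\label{Nbounds}
 |\Omega_2|^{-1}\delta_n^{-d_1}\le N_n\le C\,\delta_n^{-d}.
\end{equation}

\subsection{Feasibility of the Limit Plan}\label{sec:feas}

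In place of \ref{A5}, we only require
\begin{equation}\tag{F}\label{F}
 \int_{\{w_n>\eta\}}f_n\to0\qquad\text{for every }\eta>0 .
\end{equation}
By Markov's inequality, this follows from $\gamma_nN_n\to0$, and hence from
\ref{A5}. If $\marg$ is absolutely continuous, then $f_n$ converges in $L^1$ and is
uniformly integrable. In that case \eqref{F} already follows from
$\gamma_n/\delta_n^{d_1}\to0$.

We shall verify \eqref{cyc} in the limit, as is done for the entropic
regularization in \cite{BGN}. The following estimate serves this purpose and will
be used again in Section~\ref{sec:nec}.

\begin{lemma}\label{lem:swap}
Let $\pi=\Sol_n(c,\mu_1)$ and $m\ge2$. Let $E\subset\Omega_2$ and
$R_1,\dots,R_m\subset\Omega_1\times E$ be Borel sets with $\pi(R_j)\ge\kappa>0$. Then
there are points $z_j\in R_j$ such that
\[
 \Delta_c(z_1,\dots,z_m)\le\frac{C_0\,m}{\kappa^2}\int_Ew_nf_n .
\]
\end{lemma}

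\begin{proof}
Draw the points $z_j=(x_j,y_j)$ independently with laws $\pi|_{R_j}/\pi(R_j)$. By
\eqref{dual}, we have $c(x,y)\le\alpha_1(x)+\alpha_2(y)$ wherever $\pi(x,y)>0$, and
$\alpha_1(x)+\alpha_2(y)\le c(x,y)+\gamma_n\pi(x,y)$ everywhere. The potentials cancel
along the cycle, so that almost surely
\[
 \Delta_c(z_1,\dots,z_m)\le\gamma_n\sum_{j=1}^m\pi(x_{j+1},y_j).
\]
The variables $x_{j+1}$ and $y_j$ are independent. Their densities are bounded by
$C_0\delta_n^{-d_1}/\kappa$ and $\mathbf 1_Ef_n/\kappa$, respectively. Hence
\[
 \gamma_n\,\mathbb E\,\pi(x_{j+1},y_j)
 \le\frac{C_0\gamma_n}{\kappa^2\delta_n^{d_1}}
 \int_Ef_n(y)\int_{\Omega_1}\pi(x,y)\dd x\dd y
 =\frac{C_0}{\kappa^2}\int_Ew_nf_n .
\]
The claimed inequality thus holds in expectation, and so for some realization.
\end{proof}

\begin{proposition}\label{prop:feas}
Assume \eqref{F}. If $c_n\to\cost$ uniformly and $\pi_n=\Sol_n(c_n,\mu_1^n)$, then
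every weak-$*$ accumulation point $(\pi,\mu_1)$ of $(\pi_n,\mu_1^n)$ is feasible for
\eqref{BK}.
\end{proposition}

\begin{proof}
Pass to a convergent subsequence. We have $\mu_1\in\Prob(K_1)$, and the convergence
of the smoothed marginals gives $\pi\in\Pi(\mu_1,\marg)$. Let
$\zeta_1,\dots,\zeta_m\in\supp\pi$ and $s>0$. Put $B_j:=B(\zeta_j,s)\cap\Omega$ and
$\kappa:=\frac12\min_j\pi(B_j)>0$. Given $\eta>0$, take $E:=\{w_n\le\eta\}$ and
$R_j:=B_j\cap(\Omega_1\times E)$. The portmanteau theorem and \eqref{F} show that
$\pi_n(R_j)\ge\kappa$ for large $n$. Lemma~\ref{lem:swap} and the uniform
convergence of $c_n$ yield
\[
 \inf_{B_1\times\dots\times B_m}\Delta_{\cost}\le C_0\,m\,\kappa^{-2}\eta .
\]
Letting first $\eta$ and then $s$ tend to zero, we obtain
$\Delta_{\cost}(\zeta_1,\dots,\zeta_m)\le0$. Thus $\pi$ is optimal.
\end{proof}

The next corollary is deduced as in \cite[Corollary~3.4 and Theorem~3.5]{HMM}. The
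gain lies in the weaker condition \eqref{F}.

\begin{corollary}\label{cor:basic}
Under \eqref{F}, the regularization converges in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $\limsup_nV_n\le V$.
 \item \ref{A4} holds, and for some solution $(\pi^*,\mu_1^*)$ of \eqref{BK} the
 functional $\JJ(\cdot,\mu_1^*)$ is constant on the optimal plans between $\mu_1^*$
 and $\marg$.
\end{enumerate}
In particular, \ref{A1}--\ref{A4} and $\gamma_n/\delta_n^{d/2}\to0$ imply convergence.
\end{corollary}

\begin{proof}
(i) Since $\JJ$ is bounded on bounded sets, we have
$\|\bar c_n-\cost\|_{W^{1,p}}=O(\eps_n)$. By Proposition~\ref{prop:feas}, every
subsequence of $(\bar\pi_n,\bar\mu_1^n)$ has a further subsequence with a feasible
limit $(\bar\pi,\bar\mu_1)$. Along the latter,
$V\le\JJ(\bar\pi,\bar\mu_1)\le\liminf V_n\le\limsup V_n\le V$.

(ii) All accumulation points of $\pi_n:=\Sol_n(\cost,\mu_1^*)$ are optimal plans
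between $\mu_1^*$ and $\marg$. Hence \ref{A4} gives
$\limsup V_n\le\limsup\JJ(\pi_n,\mu_1^*)\le V$.

Under \ref{A1}--\ref{A3}, we have $d_1=d/2$ and the optimal plan is unique, see the
proof of \cite[Theorem~3.5]{HMM}. So (ii) applies.
\end{proof}

\subsection{Reverse Approximation in Case of General Costs and Marginals}
\label{sec:rev}

We first show that a mollified optimal plan nearly solves the regularized
lower-level problem. Afterwards we change the cost so that a nearby plan solves
it exactly. The effect of the smoothing on the cost is measured by the seminorm
\[
 \omega_n(c):=\int_{K_2}\ \sup_{x\in K_1}
 \osc\big(c;B(x,\delta_n)\times B(y,\delta_n)\big)\dd\marg(y),\qquad c\in C(\Omega),
\]
where $\osc(c;M):=\sup_Mc-\inf_Mc$. The total error will be
\begin{equation}\label{defe}
 e_n:=2\omega_n(\cost)+6\delta_n\|\cost\|_\infty+C_0\gamma_nN_n .
\end{equation}

\begin{lemma}\label{lem:osc}
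If $c\in W^{1,q}(\Omega)$ with $d<q<\infty$, then $\omega_n(c)=o(\delta_nN_n^{1/q})$.
If $c\in W^{1,\infty}(\Omega)$, then $\omega_n(c)=O(\delta_n)$.
\end{lemma}

\begin{proof}
For $(x,y)\in K_1\times K_2$, the set $M=B(x,\delta_n)\times B(y,\delta_n)$ is a convex
subset of $\Omega$. This gives the second claim. For $q<\infty$, Morrey's inequality
and scaling give
\begin{equation}\label{morrey}
 \osc(c;M)\le C\delta_n^{1-d/q}\|\nabla c\|_{L^q(M)} .
\end{equation}
Partition $\R^{d_2}$ into a grid of cubes $Q$ of diameter $\delta_n/2$, and keep
those with $m_Q:=\marg(Q)>0$. Such a cube lies in $\Omega_2$, and
$f_n\ge C^{-1}\delta_n^{-d_2}m_Q$ on it. Therefore
\[
 \sum_Qm_Q^2\le C\delta_n^{d_2}\|f_n\|_{L^2}^2=C\delta_n^dN_n .
\]
Let $b_Q$ be the integral of $|\nabla c|^q$ over
$\{(x,y)\in\Omega:\dist(y,Q)<\delta_n\}$. These sets have bounded overlap, so
$\sum_Qb_Q\le C\|\nabla c\|_{L^q}^q$. Since $q>2$, H\"older's inequality yields
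\[
 \sum_Qm_Q\,b_Q^{1/q}
 \le\Big(\sum_Qm_Q\Big)^{1-2/q}\Big(\sum_Qm_Q^2\Big)^{1/q}\Big(\sum_Qb_Q\Big)^{1/q}.
\]
Together with \eqref{morrey} and $\sum_Qm_Q=1$, this proves
$\omega_n(c)\le C\delta_nN_n^{1/q}\|\nabla c\|_{L^q}$, with $C$ independent of $c$.
For smooth $\tilde c$ we have $\omega_n(\tilde c)=O(\delta_n)$, while $N_n\to\infty$
by \eqref{Nbounds}. Consequently
\[
 \limsup_{n\to\infty}\frac{\omega_n(c)}{\delta_nN_n^{1/q}}
 \le C\|\nabla(c-\tilde c)\|_{L^q},
\]
and the right-hand side can be made arbitrarily small by density.
\end{proof}

The competitor in the next lemma is the one from \cite[Proposition~3.3]{HMM}. The
gluing argument resembles the shadow construction used in \cite{EN}.

\begin{lemma}\label{lem:gap}
Let $(\pi^*,\mu_1)$ be feasible for \eqref{BK}, and set
\[
 \vartheta_n:=(\varphi_1^n\otimes\varphi_2^n)*\pi^*+\frac{\delta_n}{|\Omega|},\qquad
 \KK_n(\pi):=\dual{\pi}{\cost}+\frac{\gamma_n}2\|\pi\|_{L^2}^2 .
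\]
Then $\vartheta_n\in\CC_n(\mu_1)$, and $\KK_n(\vartheta_n)\le\KK_n(\pi)+e_n$ for all
$\pi\in\CC_n(\mu_1)$.
\end{lemma}

\begin{proof}
The marginals of $\vartheta_n$ are $\TT_1^n\mu_1$ and $f_n$ by Fubini's theorem.
From \eqref{C0} we get $\vartheta_n(x,y)\le C_0\delta_n^{-d_1}f_n(y)$. Integrating
this against $\vartheta_n$ gives the first of the inequalities
\begin{equation}\label{upper}
 \|\vartheta_n\|_{L^2}^2\le C_0N_n,\qquad
 \dual{\vartheta_n}{\cost}\le\dual{\pi^*}{\cost}+\omega_n(\cost)
 +\delta_n\|\cost\|_\infty .
\end{equation}
The second one follows from the definition of $\omega_n$.

Let $\pi\in\CC_n(\mu_1)$ and write $\mu_2:=\marg$. A sample of
$\TT_i^n\mu_i/(1+\delta_n)$ is obtained from a sample of $\mu_i$ as follows. With
probability $1/(1+\delta_n)$, add an independent vector with density $\varphi_i^n$.
Otherwise, replace the sample by a uniform point of $\Omega_i$. Gluing these two
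couplings to $\pi/(1+\delta_n)$, we find random points $Y=(Y_1,Y_2)$ and
$Z=(Z_1,Z_2)$ such that $Y$ has law $\pi/(1+\delta_n)$, the law of $Z$ belongs to
$\Pi(\mu_1,\marg)$, and $\mathbb P(|Y_i-Z_i|>\delta_n)\le\delta_n$ for $i=1,2$. As
$\pi^*$ is optimal,
\begin{align*}
 \dual{\pi^*}{\cost}\le\mathbb E\,\cost(Z)
 &\le\mathbb E\,\cost(Y)+\omega_n(\cost)+4\delta_n\|\cost\|_\infty\\
 &\le\dual{\pi}{\cost}+\omega_n(\cost)+5\delta_n\|\cost\|_\infty .
\end{align*}
Combining this with \eqref{upper} and $\dual{\pi}{\cost}\le\KK_n(\pi)$ finishes the
proof.
\end{proof}

We now apply the Br{\o}ndsted--Rockafellar principle \cite{BR} in the duality
between $W^{1,p}(\Omega)$ and $\|\cdot\|_*$. We include the short argument.

\begin{proposition}\label{prop:rev}
Let $(\pi^*,\mu_1)$ be feasible for \eqref{BK}. For every $n$ and every $t>0$,
there is $c\in W^{1,p}(\Omega)$ with
\[
 \|c-\cost\|_{W^{1,p}}\le t,\qquad
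 \|\Sol_n(c,\mu_1)-\pi^*\|_*\le\frac{e_n}t+C\delta_n^{1-d/p}.
\]
The constant does not depend on $t$, $\pi^*$, or $\mu_1$.
\end{proposition}

\begin{proof}
The ball $\mathcal B:=\{v:\|v\|_{W^{1,p}}\le t\}$ is bounded and convex in
$L^2(\Omega)$. It is also closed there, because $W^{1,p}(\Omega)$ is reflexive. Hence
\[
 \Phi(\pi):=t\|\pi-\vartheta_n\|_*=\sup_{v\in\mathcal B}\dual{\pi-\vartheta_n}{v}
\]
is convex and continuous on $L^2(\Omega)$, and all its subgradients lie in
$\mathcal B$. The coercive convex functional $\KK_n+\Phi$ has a minimizer $\hat\pi$
on the closed convex set $\CC_n(\mu_1)$. Comparison with $\vartheta_n$ and
Lemma~\ref{lem:gap} give
\[
 t\|\hat\pi-\vartheta_n\|_*\le\KK_n(\vartheta_n)-\KK_n(\hat\pi)\le e_n .
\]
Since $\Phi$ is continuous, the sum rule for subdifferentials provides
$v\in\partial\Phi(\hat\pi)\subset\mathcal B$ such that $\hat\pi$ minimizes
$\KK_n+\dual{\cdot}{v}$ on $\CC_n(\mu_1)$. This says that
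$\hat\pi=\Sol_n(\cost+v,\mu_1)$. Finally, \eqref{morrey} with $q=p$ shows that
$\|\vartheta_n-\pi^*\|_*\le C\delta_n^{1-d/p}$.
\end{proof}

For $q\in[p,\infty]$, our condition on the parameters reads
\begin{equation}\tag{P$_q$}\label{P}
 \gamma_nN_n=o(\eps_n)\qquad\text{and}\qquad
 \begin{cases}
 \delta_nN_n^{1/q}=O(\eps_n)&\text{if }q<\infty,\\
 \delta_n=o(\eps_n)&\text{if }q=\infty.
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\marg\in\Prob(K_2)$ be arbitrary, let $\cost\in W^{1,q}(\Omega)$ with
$p\le q\le\infty$, and assume \eqref{P}. Then
\[
 r_n:=(e_n/\eps_n)^{p/(p+1)}+\delta_n^{1-d/p}\to0,
\]
and for every feasible point $(\pi^*,\mu_1^*)$ of \eqref{BK} there are feasible
points $(\pi_n^*,\mu_1^*,c_n^*)$ of \eqref{BKn} such that
\begin{equation}\label{recovery}
 \|\pi_n^*-\pi^*\|_*+\frac1{p\,\eps_n^p}\|c_n^*-\cost\|_{W^{1,p}}^p\le C\,r_n .
\end{equation}
The regularization converges for every objective satisfying \ref{A4}.
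\end{theorem}

\begin{proof}
Lemma~\ref{lem:osc}, \eqref{P}, and $N_n\to\infty$ imply $e_n=o(\eps_n)$, so that
$r_n\to0$. Proposition~\ref{prop:rev} with $t=\eps_n(e_n/\eps_n)^{1/(p+1)}$ gives
\eqref{recovery}. In particular, $\pi_n^*\wstar\pi^*$. If $(\pi^*,\mu_1^*)$ solves
\eqref{BK} and \ref{A4} holds, it follows that
\[
 \limsup_{n\to\infty}V_n\le\limsup_{n\to\infty}\big(\JJ(\pi_n^*,\mu_1^*)+Cr_n\big)\le V .
\]
Since $\gamma_nN_n\to0$ implies \eqref{F}, Corollary~\ref{cor:basic}(i) applies.
\end{proof}

\begin{remark}\label{rem:weight}
Suppose only \ref{A5}, and put $h_n:=\delta_n^{1-d/p}+\gamma_n/\delta_n^d$. By
\eqref{Nbounds}, the weight $\eps_n=h_n^{1/2}$ satisfies \eqref{P} with $q=p$ for
every marginal. With this weight, \cite[Theorem~3.5]{HMM} therefore holds for every
$p>d$ without \ref{A1}--\ref{A3}.
\end{remark}

\subsection{Necessity of the Parameter Conditions}\label{sec:nec}

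In this subsection, $K_1$ is infinite, which is the case if $\rho$ is smaller than
the inradius of $\Omega_1$. We also assume that $\marg$ is not a Dirac measure, as
there would be only one coupling otherwise. We prove that \eqref{P} is necessary
whenever a fixed fraction of the mass of $f_n$ lies where $f_n$ is at least
comparable to $\int f_n^2$. More precisely, we ask for a $\theta>0$ such that
\begin{equation}\tag{H}\label{H}
 \int_{G_n}f_n\ge\theta\quad\text{for large }n,\qquad
 G_n:=\big\{f_n\ge\theta\|f_n\|_{L^2}^2\big\}.
\end{equation}

\begin{remark}\label{rem:H}
Condition \eqref{H} holds in the following cases, where $\asymp$ denotes two-sided
bounds up to constants.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item If $\marg\in L^2(\Omega_2)$, then $\|f_n\|_{L^2}$ is bounded. The complement of
 $G_n$ thus carries mass at most $C\theta$, and $N_n\asymp\delta_n^{-d_1}$.
 \item If $\marg$ has an atom $y_0$, then $f_n\le C\delta_n^{-d_2}$ everywhere and
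 $f_n\asymp\delta_n^{-d_2}$ on $B(y_0,\delta_n/2)$. Here $N_n\asymp\delta_n^{-d}$.
 \item If $\marg(B(y,t))\asymp t^s$ for $y\in\supp\marg$ and $0<t\le1$, then
 $f_n\le C\delta_n^{s-d_2}$ everywhere. A matching lower bound holds on the
 $\delta_n/4$-neighborhood of the support, which carries mass at least
 $\int_{B(0,1/4)}\varphi_2$. Here $N_n\asymp\delta_n^{s-d}$.
\end{enumerate}
\end{remark}

All counterexamples use the same configuration. Choose an affine function $\ell$
on $\R^{d_2}$ such that $\marg$ charges both $\{\ell>0\}$ and $\{\ell<0\}$, but not
$\{\ell=0\}$. Set $A:=\Omega_2\cap\{\ell\ge0\}$ and $A':=\Omega_2\setminus A$. Choose an
integer $k\ge1$ with
\[
 m_1:=\marg(A)/k<m_0:=\marg(A'),
\]
as well as distinct points $a_0,\dots,a_k\in K_1$. Define
\begin{gather*}
 \pi^\circ:=\Dir_{a_0}\otimes\marg|_{A'}
  +\frac1k\sum_{j=1}^k\Dir_{a_j}\otimes\marg|_A,\qquad
 \mu_1^\circ:=m_0\Dir_{a_0}+m_1\sum_{j=1}^k\Dir_{a_j},\\
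 \JJ^\circ(\pi,\mu_1):=\|\pi-\pi^\circ\|_*+\|\mu_1-\mu_1^\circ\|_{\Meas(\Omega_1)} .
\end{gather*}
This is a convex objective that satisfies \ref{A4}. Let $V_n^\circ$ be the
corresponding optimal value of \eqref{BKn}. We further put
\[
 u(x):=\min_{1\le j\le k}|x-a_j|,\qquad U_n:=\{u<\delta_n\},\qquad C_1:=8k\,|B(0,1)|,
\]
where the ball is taken in $\R^{d_1}$. The next lemma shows that the quadratic term
keeps a regularized plan from sending the points of $A$ only to the light atoms,
unless $w_n$ is dominated by the cost.

\begin{lemma}\label{lem:obst}
Suppose that $V_n^\circ\to0$, and let $(\pi_n,\mu_1^n,c_n)$ be corresponding
solutions. Then $\|c_n-\cost\|_\infty=o(\eps_n)$ and
\begin{equation}\label{leak}
 \pi_n\big((\Omega_1\setminus U_n)\times A\big)\to0 .
\end{equation}
Moreover, $\int_{E_n}f_n\to0$ for $E_n:=A\cap\{w_n>C_1\|c_n\|_\infty\}$.
\end{lemma}

\begin{proof}
All terms in the objective are non-negative. Hence
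$\|c_n-\cost\|_{W^{1,p}}=o(\eps_n)$, $\pi_n\wstar\pi^\circ$, and
$\mu_1^n\to\mu_1^\circ$ in total variation. The last property implies that
$g_n:=\TT_1^n\mu_1^n$ satisfies
\begin{equation}\label{profile}
 \delta_n^{d_1}g_n(a_j+\delta_nz)\to\mu_1^\circ(\{a_j\})\,\varphi_1(z)
 \quad\text{uniformly in }|z|\le1,\quad j=0,\dots,k.
\end{equation}
In particular, the mass of $g_n$ outside $U_n\cup B(a_0,\delta_n)$ tends to zero.
For small $s>0$, the closed set $\overline{B(a_0,s)}\times A$ is $\pi^\circ$-null, so
its $\pi_n$-measure tends to zero too. This proves \eqref{leak}.

Next, let $x,x'$ be points at which the first marginal constraint holds, and
suppose that $g_n(x')\le g_n(x)$. We claim that
$\alpha_1(x')\le\alpha_1(x)+2\|c_n\|_\infty$ in \eqref{dual}. Otherwise
$\pi_n(x',\cdot)\ge\pi_n(x,\cdot)$, with strict inequality wherever
$\pi_n(x,\cdot)>0$. Since $g_n(x)>0$, integration would give $g_n(x')>g_n(x)$. The
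claim and \eqref{dual} imply
\begin{equation}\label{comparison}
 \pi_n(x',y)\le\pi_n(x,y)+4\|c_n\|_\infty/\gamma_n\qquad\text{for all }y\in\Omega_2 .
\end{equation}

As $m_0>m_1$, there is $s\in(0,1)$ with $m_0\inf_{B(0,s)}\varphi_1>m_1\varphi_1(0)$. By
\eqref{profile}, for large $n$ the inequality \eqref{comparison} holds for almost
all $x'\in U_n$ and $x\in B(a_0,s\delta_n)$. We average over $x$ and integrate over
$(x',y)\in U_n\times E_n$ to obtain
\[
 \pi_n(U_n\times E_n)\le\frac k{s^{d_1}}\,\pi_n\big(B(a_0,s\delta_n)\times A\big)
 +\frac{C_1\|c_n\|_\infty\delta_n^{d_1}}{2\gamma_n}\,|E_n| .
\]
By \eqref{leak}, the left-hand side equals $\int_{E_n}f_n+o(1)$, and the first term
on the right tends to zero. The last term is at most $\frac12\int_{E_n}f_n$ by the
definition of $E_n$. Hence $\int_{E_n}f_n\to0$.
\end{proof}

\begin{theorem}\label{thm:nec}
Let $K_1$ be infinite, and let $\marg$ satisfy \eqref{H} and not be a Dirac
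measure. Let $q\in[p,\infty]$, and suppose that \eqref{P} fails. Then there are a
cost $\cost\in W^{1,q}(\Omega)$ and a configuration as above such that:
\begin{enumerate}[label=\textup{(\roman*)}]
 \item For the objective $\JJ^\circ$, we have $V=0<\limsup_nV_n^\circ$.
 \item For some objective satisfying \ref{A4}, every sequence of solutions of
 \eqref{BKn} has an accumulation point that does not solve \eqref{BK}.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to argue along a subsequence. We may therefore assume that one of the
following alternatives holds:
\begin{enumerate}[label=\textup{(\Roman*)}]
 \item $\gamma_nN_n\ge\beta\eps_n$ for all $n$ and some $\beta>0$.
 \item $\gamma_nN_n=o(\eps_n)$. In addition, $\sum_n\eps_n/(\delta_nN_n^{1/q})<\infty$ if
 $q<\infty$, and $\sup_n\eps_n/\delta_n<\infty$ if $q=\infty$.
\end{enumerate}
After passing to a further subsequence and possibly replacing $\ell$ by $-\ell$, we
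also have
\begin{equation}\label{half}
 \int_{G_n\cap A}f_n\ge\theta/2\qquad\text{for all }n .
\end{equation}
We fix $k$ and $a_0,\dots,a_k$ for this choice of $\ell$. Omitting finitely many
indices, we may assume $\delta_n\le\min\{\theta/2,\,u(a_0)/4\}$.

\emph{Proof of \textup{(i)} in case \textup{(I)}.}
Take $\cost=0$, so that $V=0$. Suppose that $V_n^\circ\to0$. Then
$\|c_n\|_\infty=o(\eps_n)$ in Lemma~\ref{lem:obst}, whereas
$w_n\ge\theta\gamma_nN_n\ge\theta\beta\eps_n$ on $G_n$. Thus $G_n\cap A\subset E_n$ for
large $n$, and the lemma contradicts \eqref{half}.

\emph{Proof of \textup{(i)} in case \textup{(II)}.}
We construct a cost that vanishes at the atoms but is seen by their
mollifications. Let
\[
 \psi_n(x,y):=\min\{u(x),(2\delta_n-u(x))_+\}\,
 \Big(1-\frac{\dist(y,G_n)}{\delta_n}\Big)_+\,\ell(y)_+ .
\]
The first factor is at most $\delta_n$, so these functions are uniformly bounded
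and uniformly Lipschitz on $\Omega$. They vanish outside $\{u<2\delta_n\}\times G_n^+$,
where $G_n^+:=G_n+B(0,\delta_n)$.

To estimate $|G_n^+|$, note that $\|f_n\|_{L^2}^2\ge1/|\Omega_2|$ and
$\delta_n\le\theta/2$ give $\varphi_2^n*\marg\ge\frac\theta2\|f_n\|_{L^2}^2$ on $G_n$.
It follows that
\[
 \marg(B(y,2\delta_n))\ge C^{-1}\delta_n^{d_2}\|f_n\|_{L^2}^2
 \qquad\text{for }y\in G_n^+ .
\]
The integral of the left-hand side over $\R^{d_2}$ equals $|B(0,2\delta_n)|$, whence
$|G_n^+|\le C\|f_n\|_{L^2}^{-2}$. We conclude that $|\{\psi_n\ne0\}|\le C/N_n$, and
therefore $\|\psi_n\|_{W^{1,q}}\le CN_n^{-1/q}$ for $q<\infty$. By (II), the function
\[
 \cost:=\sum_n\frac{\eps_n}{\delta_n}\psi_n\quad\text{if }q<\infty,\qquad
 \cost:=\sup_n\frac{\eps_n}{\delta_n}\psi_n\quad\text{if }q=\infty,
\]
belongs to $W^{1,q}(\Omega)$. It is non-negative, and
\begin{equation}\label{zeros}
 \cost(x,y)=0\qquad\text{if }u(x)=0,\text{ or }u(x)\ge u(a_0)/2,\text{ or }y\in A'.
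\end{equation}
Hence $\pi^\circ$ is an optimal plan and $V=0$.

Suppose that $V_n^\circ\to0$, with solutions $(\pi_n,\mu_1^n,c_n)$. Choose $s\in(0,1)$
with $\marg(\{|\ell|\le s\})+\int_{B(0,s)}\varphi_1<\theta/4$, and consider
\[
 R_1:=\{s\delta_n\le u<\delta_n\}\times(G_n\cap\{\ell>s\}),\qquad
 R_2:=B(a_0,\delta_n)\times A'.
\]
With $g_n=\TT_1^n\mu_1^n$, we have
\[
 \pi_n(R_1)\ge\pi_n\big(U_n\times(G_n\cap A)\big)
 -\int_{\{|\ell|\le s\}}f_n-\int_{\{u<s\delta_n\}}g_n .
\]
By \eqref{leak}, \eqref{profile}, \eqref{half}, and $f_n\wstar\marg$, this gives
$\liminf\pi_n(R_1)\ge\theta/4$. Moreover, $\pi_n(R_2)\to m_0$ by \eqref{leak} and
\eqref{profile}. Lemma~\ref{lem:swap} with $E=\Omega_2$ thus provides, for large
$n$, points $z_j\in R_j$ with
\[
 \Delta_{\cost}(z_1,z_2)\le C\gamma_nN_n+4\|c_n-\cost\|_\infty=o(\eps_n).
\]
By \eqref{zeros}, however, three of the four terms on the left vanish, and
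\[
 \Delta_{\cost}(z_1,z_2)=\cost(z_1)\ge\frac{\eps_n}{\delta_n}\psi_n(z_1)\ge s^2\eps_n .
\]
This contradiction proves (i).

\emph{Proof of \textup{(ii)}.}
By (i), there is $\tau>0$ with $V_n^\circ>\tau$ for infinitely many $n$. The
functional
\[
 \JJ(\pi,\mu_1):=\min\big\{\JJ^\circ(\pi,\mu_1),\
 \tau+\|\mu_1-\Dir_{a_0}\|_{\Meas(\Omega_1)}\big\}
\]
is an objective with \ref{A4}, and $(\pi^\circ,\mu_1^\circ)$ is the only solution of
\eqref{BK} for it. Whenever $V_n^\circ>\tau$, the optimal value of \eqref{BKn} for
$\JJ$ is $\tau$, and it is attained only with $\mu_1=\Dir_{a_0}$ and $c=\cost$. So
some accumulation point has $\bar\mu_1=\Dir_{a_0}\ne\mu_1^\circ$.
\end{proof}

\begin{corollary}\label{cor:window}
Let $K_1$ and $K_2$ be infinite and $\eps_n=\gamma_n^{1/p}$. The regularization
converges for all $\cost\in W^{1,p}(\Omega)$, all $\marg\in\Prob(K_2)$, and all
objectives with \ref{A4} if and only if \eqref{window} holds. Null sequences with
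\eqref{window} exist if and only if
\[
 p>d+\tfrac12+\sqrt{d^2+\tfrac14}\,.
\]
\end{corollary}

\begin{proof}
By \eqref{Nbounds}, condition \eqref{window} implies \eqref{P} with $q=p$ for every
marginal. For a marginal with two atoms, the two conditions are equivalent by
Remark~\ref{rem:H}(b). Theorems~\ref{thm:main} and~\ref{thm:nec} give the first
claim. Condition \eqref{window} can be met exactly if $p-d>dp/(p-1)$, for instance
by $\gamma_n=\delta_n^{p-d}$. This inequality reads $p^2-(2d+1)p+d>0$, which for $p>d$
is the stated bound.
\end{proof}

In particular, \ref{A4} and \ref{A5} alone do not make the original scheme converge.
The same configuration shows that the last assertion of Corollary~\ref{cor:basic}
is optimal for each absolutely continuous marginal.

\begin{corollary}\label{cor:convex}
Assume \ref{A1} and \ref{A2}. The regularization converges for all costs with
\ref{A3} and all objectives with \ref{A4} if and only if
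$\gamma_n/\delta_n^{d/2}\to0$.
\end{corollary}

\begin{proof}
Only necessity remains. Suppose that $\gamma_n\ge\beta\delta_n^{d_1}$ along a
subsequence, with $\beta>0$. Take $k=1$, points $a_0\ne a_1$ in $K_1=K_2$, and
$\ell(y)=(a_1-a_0)\cdot y-b$, where $b$ is chosen such that $\marg(A)=1/3$. Let
$\cost(x,y)=t|x-y|^2$ with $t>0$. Since $\cost(a_0,\cdot)-\cost(a_1,\cdot)$ equals
$2t\ell$ up to a constant, $\pi^\circ$ is optimal. If $V_n^\circ\to0$ along the
subsequence, then Lemma~\ref{lem:obst} gives
\[
 \frac13=\lim_{n\to\infty}\int_{A\setminus E_n}f_n
 \le\frac{C_1|\Omega_2|}{\beta}\,\|\cost\|_\infty,
\]
which is false for small $t$. Hence assertion (i) of Theorem~\ref{thm:nec} holds
for this cost, and (ii) follows from it as before.
\end{proof}

For a fixed marginal that violates \eqref{H}, condition \eqref{P} is still
sufficient. We do not determine the exact condition in that case.

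\subsection{Lower Semicontinuous Objectives}\label{sec:lsc}

No choice of parameters allows one to omit \ref{A4} from Theorem~\ref{thm:main}.
Indeed, let $\cost=0$ and $\JJ(\pi,\mu_1)=\|\pi-\pi^\circ\|_{\Meas(\Omega)}$. Regularized
plans are absolutely continuous and $\pi^\circ$ is singular, so $V_n\ge2$ although
$V=0$. We therefore regularize the objective as well, by an envelope of
Pasch--Hausdorff type, cf.\ \cite[Chapter~9]{RW}:
\begin{equation}\label{envelope}
 \JJ^L(\pi,\mu_1):=\min_{\sigma\in\Prob(\Omega)}
 \big\{\JJ(\sigma,\mu_1)+L\|\pi-\sigma\|_*\big\},\qquad L>0 .
\end{equation}
The expression in braces is jointly lower semicontinuous, and $\Prob(\Omega)$ is
weak-$*$ sequentially compact. Thus the minimum is attained and $\JJ^L$ is lower
semicontinuous. It is also bounded on bounded sets, so \eqref{BKn} remains
solvable with $\JJ^L$ in place of $\JJ$.

\begin{theorem}\label{thm:lsc}
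Let $\cost\in W^{1,q}(\Omega)$ with $p\le q\le\infty$, and assume \eqref{P}. Let $\JJ$
be any objective, and let $L_n\to\infty$ with $L_nr_n\to0$. If $\JJ$ is replaced by
$\JJ^{L_n}$ in \eqref{BKn}, then $V_n\to V$, and every accumulation point of
solutions solves \eqref{BK} with the objective $\JJ$.

Under \ref{A5}, the choice $\eps_n=h_n^{1/2}$, $L_n=h_n^{-1/4}$, with $h_n$ from
Remark~\ref{rem:weight}, is admissible for all data satisfying the standing
assumptions.
\end{theorem}

\begin{proof}
Apply \eqref{recovery} to a solution $(\pi^*,\mu_1^*)$ of \eqref{BK}, and take
$\sigma=\pi^*$ in \eqref{envelope}. This yields $V_n\le V+C(1+L_n)r_n$, so
$\limsup V_n\le V$.

Let $\sigma_n$ attain the minimum defining $\JJ^{L_n}(\bar\pi_n,\bar\mu_1^n)$. Since
$\JJ(\sigma_n,\bar\mu_1^n)$ is bounded, we obtain
$\|\bar c_n-\cost\|_{W^{1,p}}=O(\eps_n)$ and $\|\bar\pi_n-\sigma_n\|_*=O(1/L_n)$.
Consider any subsequence with $(\bar\pi_n,\bar\mu_1^n)\wstar(\bar\pi,\bar\mu_1)$. Its
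limit is feasible by Proposition~\ref{prop:feas}, and $\sigma_n\wstar\bar\pi$. Along
this subsequence,
\[
 V\le\JJ(\bar\pi,\bar\mu_1)\le\liminf\JJ(\sigma_n,\bar\mu_1^n)
 \le\liminf V_n\le\limsup V_n\le V,
\]
which proves the first part. For the second part, take $q=p$. Then $e_n=O(h_n)$ by
Lemma~\ref{lem:osc} and \eqref{Nbounds}. As $p/(p+1)>2/3$, it follows that
$r_n=O(h_n^{1/3})$ and $L_nr_n\to0$.
\end{proof}

We conclude by returning to the two applications proposed in \cite{HMM}.

\subsubsection{Marginal Identification Problem}
Let an observed plan $\pi^{\mathrm d}$ on an open set $D\subset\Omega$, a guess
$\mu_1^{\mathrm d}$, and a weight $\nu\ge0$ be given. The objective
\[
 \JJ(\pi,\mu_1)=\|\pi-\pi^{\mathrm d}\|_{\Meas(D)}
 +\nu\|\mu_1-\mu_1^{\mathrm d}\|_{\Meas(\Omega_1)}
\]
violates \ref{A4}. For this reason, its first term is replaced in \cite{HMM} by a
negative Sobolev norm, which changes the problem. Theorem~\ref{thm:lsc}
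approximates the total variation problem itself, for every cost and marginal.

For the negative Sobolev norm, Theorem~\ref{thm:main} applies directly. Suppose,
for example, that $\marg\in L^2(\Omega_2)$ and that $\cost$ is Lipschitz. This
includes Monge's cost $|x-y|$, whose optimal plans are in general not unique. By
Remark~\ref{rem:H}(a), the original scheme converges if
\[
 \delta_n^{\,p}=o(\gamma_n)\qquad\text{and}\qquad
 \gamma_n=o\big(\delta_n^{\,d_1p/(p-1)}\big).
\]
Such sequences exist for every $p>d$, because $p-1>d_1$.

\subsubsection{Optimal Control in Wasserstein Spaces}
The control problem of \cite{HMM} has the cost $\cost(x,y)=|x-y|^\beta$ and an
objective of the form $\JJ(\pi,\mu_1)=\Psi(\mu_1)+\nu\dual{\pi}{\cost}$. For fixed
$\mu_1$, such an objective takes the same value at all optimal plans.
Corollary~\ref{cor:basic}(ii) therefore gives convergence under \eqref{F} for all
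$\beta\ge1$ and all priors $\marg$. Its proof also covers the variant of \eqref{BKn}
in which $c=\cost$ is held fixed. For an absolutely continuous prior, it suffices
that $\gamma_n=o(\delta_n^{d_1})$, whereas \cite{HMM} requires
$\gamma_n=o(\delta_n^{2d_1})$.

\end{document}
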